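# Beyond the Join of Samples: Feasible Block Sampling Plans for Linear Joins with Capped Key Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Online approximate query processing (AQP) answers a join by sampling each table and joining the samples. Which sampling plans would admit an a priori error guarantee if the samples were used in the best possible way? We answer this question for SUM and COUNT over *linear* joins, cyclic or not, in which any two tables share at most one key. We assume a cap on the frequency of each key combination, and we measure error relative to the largest answer that the caps allow.

A test on the query graph determines the feasible plans up to a factor that depends only on the query and the error specification. Changing one threshold in the test determines the plans feasible for bounded-size SQL rewritings, up to an arbitrarily small power of the domain size. The upper bounds hold for every block layout. The lower bounds assume that block sizes divide the caps and that domain sizes exceed a constant.

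Both sets of plans can be polynomially larger than the set on which the join of samples works. On one query with seven tables of $n^3$ rows, joining the samples needs about $n^2$ rows, rewriting needs about $n^{3/2}$, and an unrestricted estimator needs $\Theta(n)$.

## 1 Introduction

PilotDB [1] aims to provide a priori error guarantees without maintaining samples or modifying the database management system (DBMS). It chooses a block sampling rate for each table, runs the query on the samples, and scales the result. Its planner accepts a plan when a bound on the variance of this estimator is small enough.

This approach becomes expensive when many tables are sampled. A joined row survives with probability equal to the product of the rates, so the join of samples quickly becomes empty [2, 3]. However, an empty join only shows that one estimator has failed. It leaves two questions open:

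- **Q1.** Which plans supply enough information for *some* estimator to guarantee a small error?
- **Q2.** Which plans can a middleware use if it only rewrites the query into other join queries over samples?

We answer both questions for every linear join, with arbitrary domain sizes and sampling rates, in the model of §2. Table 1 shows some consequences.

**Table 1.** Exponent of $n$ in the number of rows needed per table, when every key has $n$ values and no key combination repeats (§5).

| Query | Join of samples | SQL rewriting | Any estimator |
|---|---|---|---|
| Tree with $k$ tables | $1-1/k$ | $1-1/k$ | $1-1/k$ |
| Clique on $h\ge3$ keys | $2-2/(h-1)$ | $1$ | $1$ |
| Fano plane | $2$ | $3/2$ | $1$ |
| $r\ge2$ keys per table, $a\ge2$ tables per key | $r-r/a$ | $r/2$ | $1$ |

**Cutting joins.** Sampled rows that match nothing in another table may still match each other. With enough such matches, we can learn how a table depends on one of its keys. That table then no longer needs sampled partners on this key. We call this step a *cut*. One cut can enable others, and our test applies cuts until none remains.

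**Completeness.** Our main result is that nothing else helps. If the test rejects a plan, we construct two distributions of databases with very different answers that no estimator can distinguish at a constant fraction of the plan's rates.

Our contributions are as follows:

1. We give a feasibility test for sampling plans (§3).
2. We prove that it answers Q1 up to constant factors (Theorem 4.1). The estimator need not be computationally efficient.
3. We prove that a variant answers Q2, with a matching lower bound on the expected error of all bounded-degree estimators (Theorem 4.2).

## 2 Overview

We discuss the challenges (§2.1) and the workflow (§2.2), and then define the queries (§2.3) and the error semantics (§2.4).

### 2.1 Background and Challenges

**Algorithmic challenges.** The variance of the join of samples is well understood [1, 4, 5]. To improve on this estimator, we must use rows that it discards. Reconstructing each table separately is not enough, because a feasible plan may take only a constant number of rows from some tables.

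**Statistical challenges.** A lower bound must exclude every way of combining sampled rows. This includes arbitrarily large patterns that use a table many times and mix keys of very different domain sizes.

### 2.2 Workflow

The planner first runs Procedure 1, which needs no data. If the plan is accepted, the sequence of cuts specifies an estimator. We increase the rates by the factor in the relevant theorem, draw the block samples, and run that estimator.

### 2.3 Supported Queries

A query has $k$ distinct tables and a set of join keys. Key $x$ takes values in $[n_x]$, and $N=\max_x n_x$. The *query graph* $G$ is the bipartite graph with an edge $ex$ whenever table $e$ contains key $x$. We also write $e$ for the set of keys of that table, and set $n_e=\prod_{x\in e}n_x$.

We require the join to be **linear**: two tables share at most one key. Columns that always occur together can be treated as one composite key. Chains, stars, snowflakes, cycles and cliques are all linear.

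Each row has a value in $[0,1]$, which combines its measure with any predicate on its table. The answer $\mu$ is the sum, over joined rows, of the product of their values.

Our only assumption on the data is a known **cap**: each key combination occurs in at most $d_e$ rows of table $e$. Hence
$$\mu\le U:=\prod_e d_e\prod_x n_x .$$
Let $f_e(v_e)\in[0,1]$ be the total value of the rows with key combination $v_e$, divided by $d_e$. Then
$$\mu/U=t_G(f):=\mathbb E_v\prod_e f_e(v_e),$$
where the key values $v_x$ are independent and uniform.

### 2.4 Error Specifications and Semantics

Table $e$ is stored in blocks of at most $b_e$ rows, in an arbitrary layout. A **plan** is a vector $m$ of positive *budgets*. It samples each block of $e$ independently at rate
$$\theta_e=\min\{1,\ m_eb_e/(d_en_e)\}.$$
If the blocks are full, the expected number read is at most $m_e$. When a table is sampled several times, its budgets add.

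The specification $(\varepsilon,\delta)$ requires
$$\mathbb P\big[\,|\hat\mu-\mu|\le\varepsilon U\,\big]\ge1-\delta$$
for every database that obeys the caps and every layout.

A lower bound $L_\mu\le\mu$, such as a pilot query is meant to supply, turns this into relative error $\varepsilon U/L_\mu$. The guarantee is therefore useful when $\mu/U$ is not too small. We make no optimality claim when $\mu/U$ tends to zero.

## 3 Sample Planning by Cutting Joins

We first introduce the quantities that the planner uses (§3.1) and then describe the test (§3.2). Proofs for §3 and §4 appear in Appendix A.

### 3.1 Counting Joined Samples

A *self-join query* $H$ is a list of $|H|$ occurrences of tables. Each occurrence of $e$ has one variable for each key of $e$. A variable $u$ for key $x$ ranges over $n_u=n_x$ values and may be shared among occurrences. We define $t_H(f)$ in the same way as $t_G(f)$.

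For a set $A$ of occurrences, let $\deg_A(u)$ count those that use $u$. Set
$$J(A)=\prod_{e\in A}m_e\prod_{u\text{ used by }A}n_u^{\,1-\deg_A(u)},\qquad M(H)=\min_{A\ne\emptyset}J(A).$$
Thus $J(A)$ is the expected join size when each occurrence has $m_e$ uniformly random rows. We have $J(\emptyset)=1$, and for disjoint sets,
$$J(A\cup A')=J(A)J(A')\Big/\prod_{u\text{ used by both}}n_u. \tag{1}$$

The usual estimator $\hat t_H$ runs $H$ with an independent block sample for each occurrence. It divides the result by the product of the rates and by $\prod_{e\in H}d_e\prod_u n_u$.

**Lemma 3.1.** *For every capped database and every layout, $\hat t_H$ has mean $t_H(f)$ and variance at most $2^{|H|}/M(H)$.*

We attach two numbers to each edge $ex$. If deleting it leaves $e$ in a tree that does not contain $x$, let $p_{ex}=J(\text{tables of that tree})/n_x$. Otherwise let $p_{ex}=0$. Define $q_{ex}$ in the same way from the side containing $x$, with $q_{ex}=1$ if that side has no table. By (1),
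$$p_{ex}=\frac{m_e}{n_x}\prod_{y\in e\setminus x}q_{ey},\qquad q_{ex}=\prod_{g\ni x,\ g\ne e}p_{gx}. \tag{2}$$

For $Z\subseteq e$, define the *supply*
$$S(e,Z)=m_e\prod_{y\in e\setminus Z}q_{ey}.$$
When it is positive, a tree hangs from every key of $e\setminus Z$. The *support* $B$ consists of $e$ and the tables in these trees, and $S(e,Z)=J(B)$.

### 3.2 The Feasibility Test

**Intuition.** Consider a table with keys $z$ and $x$, where $n_z\ge n_x$. Joining two samples of it on $z$ gives about $m_e^2/n_z$ pairs of $x$-values. Once this number exceeds $n_x$, the pairs reveal which $x$-values behave alike, although most $z$-values may remain unseen. This suggests cutting $x$ when $m_e\ge\sqrt{n_zn_x}$. A table can also first eliminate some keys by joining with the trees that hang from them, which replaces $m_e$ by the supply.

**Formal description.** Let the keys of a nonempty set $Z$ have domain sizes $n_1\ge\dots\ge n_r$. If $r=1$, set $\tau_{\rm any}(Z)=\tau_{\rm sql}(Z)=n_1$. Otherwise set
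$$\tau_{\rm any}(Z)=\sqrt{n_1n_2},\qquad \tau_{\rm sql}(Z)=\sqrt{n_1n_2\cdots n_r}.$$

**Procedure 1.** The input is a graph $G$, a plan $m$, and a threshold $\tau$. All quantities refer to the current graph. A pair $(e,Z)$ with $\emptyset\ne Z\subseteq e$ is *admissible* if $S(e,Z)\ge\tau(Z)$.

1. Choose an admissible pair whose support has the fewest tables. If there is none, go to step 3.
2. Let $X=Z$ if $|Z|=1$. Otherwise let $X$ be $Z$ without one key of largest domain. Delete the edges from $e$ to $X$ and return to step 1.
3. Accept if $S(e,\emptyset)\ge1$ for every table $e$. Otherwise reject.

Acceptance means that every remaining component is a tree with $J\ge1$. Ties may be broken arbitrarily.

**Lemma 3.2.** *Let $(e,Z)$ be chosen in step 1, with support $B$. Let $\nu=\max_{x\in X}n_x$ under $\tau_{\rm any}$, and $\nu=1$ under $\tau_{\rm sql}$. Every nonempty $A\subseteq B$ has $J(A)\ge\nu$, and $J(A)\ge S(e,Z)$ if $e\in A$. If the procedure accepts, its final graph has $M\ge1$.*

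## 4 Feasible Sampling Plans

Throughout, $G$ is linear. The positive constants $c,C,n_0$ depend only on $G$. The lower bounds use one further condition:

**(L)** Each $b_e$ divides $d_e$, and each $n_x$ is at least $n_0$.

The divisibility always holds for row-level sampling.

### 4.1 Arbitrary Estimators

**Theorem 4.1.** *Run Procedure 1 on a plan $m$ with threshold $\tau_{\rm any}$.*

*(a) If it accepts, then for all $\varepsilon,\delta\in(0,1/2]$, some estimator meets the specification $(\varepsilon,\delta)$ with budgets $C\varepsilon^{-C}\log(1/\delta)\,m$.*

*(b) If it rejects and (L) holds, then every estimator with budgets at most $cm$ has error at least $2^{-k-1}U$ with probability at least $0.4$, on some capped database and layout.*

### 4.2 Query Rewriting

A *rewriting* is an estimator $U\sum_j c_j\hat t_{H_j}$, where the $H_j$ are self-join queries. Its *size* is the total number of table occurrences. It needs only joins, aggregation and `TABLESAMPLE SYSTEM`.

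Our lower bound covers a larger class. An estimator has *degree at most $D$* if it is a sum of terms, each depending on the row values in at most $D$ sampled blocks. Terms may depend arbitrarily on the keys of all sampled rows. A rewriting of size $D$ has degree at most $D$, whatever its coefficients.

**Theorem 4.2.** *Run Procedure 1 on a plan $m$ with threshold $\tau_{\rm sql}$.*

*(a) If it accepts, then for all $\varepsilon,\eta\in(0,1)$ there is $K=K(G,\varepsilon,\eta)$ with the following property. Some rewriting of size at most $K$, with budgets at most $KN^\eta m$, has root mean square error at most $\varepsilon U$ on every capped database and layout.*

*(b) If it rejects and (L) holds, then for every $D\ge1$, every estimator of degree at most $D$ with budgets at most $cD^{-C}m$ has expected absolute error at least $2^{-k-1}U$, on some capped database and layout.*

In (a), the median of $O(\log(1/\delta))$ runs meets the specification $(2\varepsilon,\delta)$. When every table has at most two keys, the thresholds coincide. Rewriting then attains the information-theoretic limit up to a factor $O(N^\eta)$.

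### 4.3 Sampling Plan Optimization

Give every table the same budget, and let $m_*$ be the smallest value in $\{1,2,4,\dots\}$ accepted under $\tau_{\rm any}$. Then $m_*/2$ is rejected, since a common budget below one is always rejected.

By Theorem 4.1, total budget $O(m_*)$ suffices for any fixed specification. Under (L), no plan with total budget at most $cm_*/2$ meets a specification with $\varepsilon<2^{-k-1}$ and $\delta<0.4$. A one-dimensional search therefore finds the optimal total budget up to a constant factor.

## 5 Evaluation

Our evaluation is analytical. We take $b_e=d_e=1$ and a connected query graph. In the first three cases, all domains have size $n$ and all budgets equal $m$. When $m<n$, Equation (2) gives $q\le1$, so no pair is admissible.

**Trees.** The whole query has $J=m^k/n^{k-1}$. Both thresholds are $n^{1-1/k}$, and the join of samples is optimal.

**Queries with a cycle.** Every $m<n$ is rejected. If $m\ge n$, any table with a remaining key is admissible under $\tau_{\rm any}$ with $Z=e$, so all edges are deleted. The optimal budget is $\Theta(n)$ for every such query.

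**Regular queries.** Suppose each table has $r\ge2$ keys and each key occurs in $a\ge2$ tables. Then $J(A)\ge(m/n^{r-r/a})^{|A|}$, with equality for the whole query. The join of samples is accurate well above $n^{r-r/a}$ and is usually empty well below it.

Initially all $q$ vanish. Under $\tau_{\rm sql}$, no edge is deleted if $m<n^{r/2}$, and every edge is deleted otherwise. This completes Table 1, where the Fano plane has $r=a=3$.

**Unequal domains.** Trees can also benefit from cuts. Consider $R(z)\Join T(z,x)\Join W(x)$ with $n_z>n_x>1$ and
$$(m_R,m_T,m_W)=\big(\sqrt{n_z/n_x},\ \sqrt{n_zn_x},\ 1\big).$$
The join of samples has at most $1/n_x$ rows in expectation. Both tests nevertheless accept, after deleting the edge from $T$ to $x$.

## 6 Related Work

**Joins of samples.** Variance formulas for the join of samples appear in [1, 4, 5], and Lemma 3.1 is a standard bound of this kind. Alon et al. [6], Huang et al. [7], and Liu and Wang [8] prove lower bounds on summaries for join estimation. Those results allow correlated samples and use other assumptions on the data. They do not determine the feasible vectors of independent sampling rates.

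**Graphs and matrices.** Khetan and Oh [9] estimate traces of matrix powers, which correspond to cycle queries, from sampled entries. The $O(n)$ upper bound for equal domains is essentially a consequence of cut-norm approximation [10] and the counting lemma [11]. We use the greedy decomposition of Frieze and Kannan [10]. Our rewriting adapts the spectral technique of replacing an edge by long paths, from graph limit theory [11].

**Thresholds for a single table.** The scale $\sqrt{n_1n_2}$ is known from bipartite block models [12, 13]. The scale $n^{r/2}$, and its gap from $n$, are known from random parity constraints and tensor completion [12, 14]. Our contribution is to determine how these thresholds interact across a query, and to prove that the resulting rules are complete.

**Parity constructions.** Our hard databases are randomized versions of the Cai–Fürer–Immerman construction [15]. The witnesses in Appendix A.5 are related to Roberson's oddomorphisms [16]. We count their cores in the manner of stopping sets in coding theory [17].

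## 7 Conclusion

For linear joins with capped key frequencies, one graph procedure determines both the plans that contain enough information and the plans that a middleware can exploit by rewriting. Both can succeed when the join of samples is empty. Joins with overlapping composite keys, and the optimal dependence on $\varepsilon$, remain open. Our constants are large, so practical rewritings will require further work.

## Appendix A. Proofs of Theoretical Statements

Let $\Delta\ge2$ bound all degrees in $G$. Inner products and norms use uniform probability measures. A *cell* is a key combination of a table.

### A.1 Poisson Samples and Proof of Lemma 3.1

A *Poisson sample* of $f_e$ with budget $m_e$ contains, independently for each cell $v$, a Poisson number of points with mean $m_ef_e(v)/n_e$.

**Simulation from blocks.** Put $a=m_e/(d_en_e)$. It suffices to give every row an independent Poisson($a$) number of copies, and to keep each copy with probability equal to the row's value.

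A block of $b'\le b_e$ rows should produce at least one copy with probability $1-\exp(-ab')\le\theta_e$. We therefore retain each sampled block with probability $(1-\exp(-ab'))/\theta_e$, and draw its copies conditionally on there being at least one. This gives exactly the required law, for every layout.

**Concentration.** Take an independent Poisson sample for each occurrence in $H$. For a $0/1$ function $\varphi$ of the variables, let $Y_\varphi$ be the number of joined tuples satisfying $\varphi$, divided by $J(H)$. Its mean is $\mathbb E_v[\varphi\prod f_e]$.

**Lemma A.1.** *Let $M=M(H)$. Then $\operatorname{Var}Y_\varphi\le2^{|H|}/M$. For any family $\Phi$ of such functions and any $\alpha>0$,*
$$\mathbb P\Big[\max_{\varphi\in\Phi}|Y_\varphi-\mathbb EY_\varphi|>2\alpha\Big]\le\frac{2^{|H|}}{\alpha^2M}+2|\Phi|\exp\Big(-\frac{\alpha^2M}{2^{|H|+1}}\Big).$$

*Proof.* We use Janson's inequality [18, Theorem 2.14]. Suppose $T$ counts the members of a set family contained in a random set with independent elements. Let $\Gamma$ be the expected number of ordered intersecting pairs of counted sets, including equal pairs. Then $\mathbb P[T\le\mathbb ET-s]\le\exp(-s^2/(2\Gamma))$. Also $\operatorname{Var}T\le\Gamma$. Both bounds pass to Poisson samples by writing each Poisson variable as a limit of binomials.

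The expected number of pairs of joined tuples that share exactly their points in the occurrences $A$ is at most $J(H)^2/J(A)$. Hence $\Gamma\le2^{|H|}J(H)^2/M$. Apply the lower-tail bound to every $Y_\varphi$ and $Y_{1-\varphi}$, and Chebyshev's inequality to $Y_1$. The identity $Y_\varphi=Y_1-Y_{1-\varphi}$ gives the upper deviations. ∎

In the simulation, a sampled row contributes $a/\theta_e$ times its value in expectation. The occurrences are independent, so $\hat t_H=\mathbb E[Y_1\mid\text{block samples}]$. Conditional expectation preserves the mean and cannot increase the variance. This proves Lemma 3.1. ∎

### A.2 Proof of Lemma 3.2

Root the support at $e$. For a table $g\in B\setminus\{e\}$ with parent key $x$, the pair $(g,\{x\})$ has smaller support. It is not admissible, so $p_{gx}<1$. By (2), every $q$ from a key in the hanging trees to its parent table is at most one.

Let $y_0$ be a key in these trees with at least one table below it. Let $\kappa$ be the value of $J$ on all tables below $y_0$. We claim that $\kappa>\nu$.

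Write the path to the root as $y_0,g_1,y_1,\dots,g_\ell,y_\ell=y,e$. Let $q_i$ be the value of $q$ between $y_i$ and its parent, so $\kappa=q_0n_{y_0}$. The pair $(g_i,\{y_{i-1},y_i\})$ has smaller support. Therefore
$$q_i\le p_{g_iy_i}=\frac{S(g_i,\{y_{i-1},y_i\})\,q_{i-1}}{n_{y_i}}\le q_{i-1}\sqrt{n_{y_{i-1}}/n_{y_i}}.$$
It follows that $q_{ey}^2n_y\le q_0^2n_{y_0}\le\kappa$. The pair $(e,Z\cup\{y\})$ also has smaller support, so
$$\tau(Z)\le S(e,Z)<\tau(Z\cup\{y\})\,q_{ey}.$$

Under $\tau_{\rm sql}$, we have $\tau(Z\cup\{y\})\le\tau(Z)\sqrt{n_y}$, which gives $\kappa>1$.

Under $\tau_{\rm any}$, we have $\tau(Z)^2=n_1\nu$ and $\tau(Z\cup\{y\})^2\le n_1\max(\nu,n_y)$. Thus $\nu<\max(\nu q_{ey}^2,\kappa)$. Since $q_{ey}\le1$, the claim follows.

Now let $A\subseteq B$ be connected. Adding all missing subtrees below its keys multiplies $J(A)$ by factors $p\le1$. Hence $J(A)\ge J(B)=S(e,Z)\ge\nu$ if $e\in A$. Otherwise $J(A)\ge\kappa>\nu$, taking $y_0$ to be the highest key used by $A$. Disconnected sets follow because $J$ is multiplicative over components and $\nu\ge1$.

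In an accepted final graph, all $p$ are below one and each component is a tree with $J\ge1$. The same completion argument gives $M\ge1$. ∎

### A.3 Proof of Theorem 4.1(a)

A *rectangle* on a key set $X$ is a function $\prod_{x\in X}\mathbf 1[v_x\in V_x]$. Let $\mathcal R$ be the set of rectangles. A kernel $F(z,v_X)$ acts by $(F\varphi)(z)=\mathbb E_{v_X}F(z,v_X)\varphi(v_X)$.

**Lemma A.2.** *Let $F$ take values in $[0,1]$, and let $s=\lceil2/\varepsilon^4\rceil$. There are at most $s$ pairs $(\varphi_i,\psi_i)$, with $\varphi_i\in\mathcal R$ and $\|\psi_i\|\le1$, such that*
$$\Big\|F\Big(\varphi-\sum_i\langle\psi_i,\varphi\rangle\varphi_i\Big)\Big\|\le\varepsilon\qquad\text{for all }\varphi\in\mathcal R.$$

*Proof.* Put $\Sigma=FF^*$, so $\operatorname{tr}\Sigma\le1$. Every $u=F\varphi$ satisfies $\|u\|\le1$ and $uu^*\preceq\Sigma$.

Maintain a list $u_i=F\varphi_i$, initially empty, and let $R=(I+\sum_iu_iu_i^*)^{-1}$. While some $u=F\varphi$ has $\langle u,Ru\rangle>\varepsilon^2$, add it to the list. By the Sherman–Morrison formula, $\operatorname{tr}(R\Sigma)$ decreases by
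$$\frac{\langle Ru,\Sigma Ru\rangle}{1+\langle u,Ru\rangle}\ge\frac{\langle u,Ru\rangle^2}{2}>\frac{\varepsilon^4}{2}.$$
The process therefore stops within $s$ steps.

At the end, $\|Ru\|^2\le\langle u,Ru\rangle\le\varepsilon^2$ for every $u=F\varphi$. Moreover, $u-Ru=\sum_i\langle u_i,Ru\rangle u_i$. Take $\psi_i=F^*Ru_i$. ∎

*Proof of the theorem.* We show by induction on the number of remaining cuts that Poisson samples with budgets $\operatorname{poly}(1/\varepsilon,1/\delta)\,m$ suffice to estimate $t_G(f)$, for all $[0,1]$-valued $f$ on the current graph $G$. With no cuts remaining, this follows from Lemmas 3.2 and A.1.

Consider a cut $(e,Z)$ with support $B$, cut keys $X$, and resulting graph $G'$. Let $z$ be the key in $Z\setminus X$. If there is none, let $z$ range over a single point. Define $F(z,v_X)$ by averaging $\prod_{g\in B}f_g$ over its keys outside $Z$.

**Step 1: what must be approximated.** A table outside $B$ shares only keys of $Z$ with $B$. By linearity, it contains at most one of them. Fix all keys not used by $B$. The product of the outside tables then factors into $[0,1]$-valued functions of single keys of $Z$, and each such function is an average of indicators. Consequently, replacing $F$ by a kernel $\tilde F$ changes $t_G(f)$ by at most
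$$\max_{\varphi\in\mathcal R}\|(F-\tilde F)\varphi\|. \tag{3}$$

**Step 2: learning inner products.** Let $H$ consist of two copies of $B$ that share only $z$. A subset containing both copies of $e$ has $J\ge S(e,Z)^2/n_z\ge\nu$, by (1) and Lemma 3.2. Every other nonempty subset also has $J\ge\nu$. At budgets $Km$ with $K\ge1$, we thus have $M(H)\ge K\nu$.

There are at most $4^{\Delta\nu}$ pairs of rectangles. Put $\alpha=\varepsilon^2/(4(1+s)^2)$. Lemma A.1, with $K=O(1/(\alpha^2\delta))$, estimates every $\langle F\varphi,F\varphi'\rangle$ within $2\alpha$, with probability at least $1-\delta/2$.

Choose any $[0,1]$-valued kernel $F'$ that agrees with all these estimates within $2\alpha$. On the good event one exists, since $F$ qualifies.

**Step 3: decomposition.** Apply Lemma A.2 to the known kernel $F'$. The inner products for $F$ and $F'$ differ by at most $4\alpha$. Expanding the square gives
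$$\Big\|F\Big(\varphi-\sum_i\langle\psi_i,\varphi\rangle\varphi_i\Big)\Big\|^2\le\varepsilon^2+4\alpha(1+s)^2=2\varepsilon^2.$$

Next decompose each $\psi_i$ greedily, with $\beta=\varepsilon/s$. While its residual has inner product of magnitude above $\beta$ with a rectangle, subtract that rectangle times $\pm\beta$, matching the sign. Each step lowers the squared norm by at least $\beta^2$. We obtain a combination $\tilde\psi_i$ of at most $\beta^{-2}$ rectangles with $|\langle\psi_i-\tilde\psi_i,\varphi\rangle|\le\beta$ for all $\varphi\in\mathcal R$.

For $\tilde F(z,v_X)=\sum_i(F\varphi_i)(z)\tilde\psi_i(v_X)$, the quantity (3) is at most $3\varepsilon$.

**Step 4: recursion.** We have approximated $t_G(f)$ by at most $s^3/\varepsilon^2$ terms with known coefficients $\pm\beta$. Each term replaces $F$ by $(F\varphi)(z)\psi(v_X)$, for known rectangles $\varphi,\psi$.

Such a term is a query on $G'$. Replace $f_e$ by $\mathbb E_{v_X}[f_e\varphi]$. For each $x\in X$, multiply the $x$-factor of $\psi$ into another table containing $x$. If there is no such table, take out the known mean of that factor.

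Poisson samples of the new tables, with the same budgets, are obtained by filtering and projecting samples of the old ones. Apply the induction hypothesis to each term, using fresh samples and polynomially smaller error and failure probability. Rescaling $\varepsilon$ completes the induction.

The number of cuts is bounded in terms of $G$. Finally, run the estimator with failure probability $1/4$ and take the median of $O(\log(1/\delta))$ runs. ∎

### A.4 Proof of Theorem 4.2(a)

Let $\Lambda=N^\eta$ and $L=\lceil1/\eta\rceil$. We prove the following statement backwards along the run.

> For every $\varepsilon>0$ there are self-join queries $H_j$ over the current graph $G$, and coefficients $c_j$, such that $|t_G(f)-\sum_jc_jt_{H_j}(f)|\le\varepsilon$ for all $f$. Each $H_j$ has $M(H_j)\ge1$ at budgets $\Lambda m$.

For the final graph, use the query itself and Lemma 3.2.

Split each cut into single edge deletions. Consider the deletion of $ex$, which changes $G$ into $G'$. Let $Z\ni x$ be the keys of the chosen set still attached to $e$. The support $B$, the values of $J$ on its subsets, and the supply $S$ at budgets $m$ do not change during the cut. By the definition of $\tau_{\rm sql}$,
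$$S\ge n_x,\qquad S^2\ge\prod_{y\in Z}n_y. \tag{4}$$

If no other table contains $x$, average $f_e$ over $x$ and use the statement for $G'$. This only adds private variables, which do not change $J$. Otherwise fix another table $g$ containing $x$.

**Step 1: chains.** A *link* consists of two copies of $B$ sharing the variables for $Z\setminus\{x\}$. Its ends are its two $x$-variables. A *chain* consists of $\ell\ge L$ links joined end to end, at positions $v_0,\dots,v_\ell$. We claim that, at budgets $\Lambda m$, every subset $A$ of a chain satisfies
$$J(A)\ge n_x^{\#\{\text{ends of the chain used by }A\}}. \tag{5}$$

Let $A_i$ be the part in link $i$. By Lemma 3.2 and (4), we always have $J(A_i)\ge1$. If $A_i$ contains a copy of $e$, then $J(A_i)\ge n_x$. If it contains both, then $J(A_i)\ge\Lambda n_x$.

Call a position *occupied* if $A$ contains every copy of $e$ in the chain that uses it. By (1), inequality (5) is equivalent to
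$$\prod_iJ(A_i)\ge n_x^{\#\text{occupied positions}}.$$
If all positions are occupied, the product is at least $(\Lambda n_x)^\ell\ge n_x^{\ell+1}$. Otherwise fix an unoccupied position, and charge each occupied position to its adjacent link in that direction. The charged links are distinct, and each contains a copy of $e$. This proves (5).

**Step 2: inserting long chains.** Average $\prod_{g'\in B}f_{g'}$ over its keys outside $Z$. Regard the result as an operator $F$ from functions of $x$ to functions of $Z\setminus\{x\}$. The operator $h=F^*F$ has kernel values and eigenvalues in $[0,1]$. The kernel of $h^\ell$ is the value of a chain of length $\ell$ with its ends fixed.

Choose $R$, depending only on $L$ and $\varepsilon$, so that
$$\pi(\lambda)=1-(1-\lambda^{2L})^R$$
satisfies $\sqrt\lambda\,|1-\pi(\lambda)|\le\varepsilon/2$ on $[0,1]$. Then $\|F-F\pi(h)\|_{\rm op}\le\varepsilon/2$. By the factorization in Step 1 of A.3, replacing $F$ by $F\pi(h)$ changes $t_G(f)$ by at most $\varepsilon/2$.

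Every monomial of $\pi$ has degree $j\ge2L$, and
$$h^j(v',v)=\mathbb E_w\,h^L(v',w)\,h^{j-L}(w,v).$$
The query with $Fh^j$ in place of $F$ therefore has value $\mathbb E_w\,t_{G'}(f^w)$, where
$$f_e^w=\mathbb E_{v'}\big[f_e(\cdot,v')h^L(v',w)\big],\qquad f_g^w=f_g\cdot h^{j-L}(w,v_x),$$
and all other tables are unchanged. These functions take values in $[0,1]$.

**Step 3: recursion.** Apply the statement for $G'$, with error $\varepsilon/2$ divided by the sum of the absolute coefficients of $\pi$. The same queries and coefficients work for every $w$.

For each resulting query $H$, the quantity $\mathbb E_wt_H(f^w)$ is the value of a self-join query $H^+$ over $G$. To form it, give each occurrence of $e$ a fresh $x$-variable. Then attach a separate chain from the $x$-variable of each occurrence of $e$ or $g$ in $H$ to one common new variable $w$.

Take any subset of $H^+$. Its part in $H$ has $J\ge1$. By (1) and (5), adding its part in each chain cannot decrease $J$. Hence $M(H^+)\ge1$, which completes the induction.

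The construction depends only on $\varepsilon$, $\eta$ and the sequence of cuts. There are boundedly many such sequences, so its size and coefficients are bounded in terms of $G,\varepsilon,\eta$. Use approximation error $\varepsilon/2$, and multiply the budgets $\Lambda m$ by a sufficiently large constant. Lemma 3.1 then bounds the standard deviation of $\sum_jc_j\hat t_{H_j}$ by $\varepsilon/2$. ∎

### A.5 Proof of Theorems 4.1(b) and 4.2(b)

All incidences in this subsection refer to the final graph. There,
$$S(e,Z)<\tau(Z)\quad\text{for every table }e\text{ and nonempty }Z\subseteq e,$$
and some table $e_0$ has $S(e_0,\emptyset)<1$.

**Step 1: hard databases.** For every key $x$ and value $v$, independently choose bits $(\sigma_{ex}(v))_{e\ni x}$ uniformly subject to having sum zero modulo two. For a secret bit $\xi$, set
$$f_e(v_e)=\mathbf 1\Big[\sum_{x\in e}\sigma_{ex}(v_x)\equiv\xi\cdot\mathbf 1[e=e_0]\pmod 2\Big].$$
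Each table keeps its original keys, but its values ignore those that were cut. Store $d_e$ identical rows of value $f_e(v_e)$ in each cell, in $d_e/b_e$ blocks.

For a fixed assignment of all keys, the left sides of the $k$ equations sum to zero. Thus $t:=\mu/U$ is zero when $\xi=1$, and $\mathbb Et\ge2^{1-k}$ when $\xi=0$. Assignments that differ in every coordinate give independent terms, so $\operatorname{Var}t\le\sum_x1/n_x$. For sufficiently large $n_0$,
$$\mathbb P[t\ge2^{-k}\mid\xi=0]\ge0.9. \tag{6}$$

Give the estimator a Poisson number of *probes* of each table $e$, with mean $\gamma m_e$. A probe reveals a uniformly random cell and its value.

For $\gamma\le1$, these probes simulate block samples of total budget $\gamma m_e/2$. Indeed, if $m_e\le d_en_e/b_e$, every rate $\theta$ is at most $1/2$. We can then use Poisson draws of mean $-\log(1-\theta)\le2\theta$ per block and remove duplicates. If $m_e>d_en_e/b_e\ge n_e$, the table has no remaining edge and is not $e_0$. It is identically one and needs no probes.

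**Step 2: witnesses.** A *witness* is a set $W$ of probes with two properties:

- It contains an odd number of probes of $e_0$.
- For every $(x,v)$, the number of its probes of $e$ with $x$-value $v$ has the same parity for all $e\ni x$.

Condition on the probe locations. Each probe reveals a linear form in $\sigma$, shifted by $\xi$ for table $e_0$. The sum of the forms over a set $W$ vanishes if the second property holds, and is a uniform bit otherwise. Comparing Fourier coefficients shows that **the values of any set of probes containing no witness have a law independent of $\xi$**.

We turn a witness into a multigraph. A probe of $e$ has one half-edge of colour $ex$ for each $x\in e$, labelled by its $x$-value. Whenever the common parity at $(x,v)$ is odd, add a *junction*. It has one half-edge of colour $ex$ and label $v$ for every $e\ni x$.

Each combination of colour and label now occurs an even number of times. Pair these half-edges. No two junctions are adjacent, and there are no loops. Some component contains an odd number of probes of $e_0$. We bound the probability that such a component exists.

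**Step 3: consequences of termination.** Singleton sets $Z$ give $p<1$, and hence $q\le1$. For distinct $x,y\in e$, Equation (2) gives $p_{ey}=S(e,\{x,y\})q_{ex}/n_y$. Since $S(e,\{x,y\})^2<n_xn_y$,
$$p_{ex}p_{ey}\le q_{ex}q_{ey},\qquad S(e,\{x,y\})\,p_{ey}/n_x\le q_{ex}. \tag{7}$$
For $I\subseteq e\setminus x$, apply the first inequality to pairs in $I$, and the second to any remaining key. This yields
$$\frac{m_e}{n_x}\prod_{y\in I}p_{ey}\prod_{y\in e\setminus(I\cup x)}q_{ey}\le\begin{cases}p_{ex},&|I|\text{ even},\\ q_{ex},&|I|\text{ odd}.\end{cases} \tag{8}$$

For distinct tables $g,g'\ni x$, we have $q_{gx}\le p_{g'x}$. Thus, for a set $I$ of tables containing $x$ other than $e$,
$$\prod_{g\in I}q_{gx}\prod_{g\ni x,\ g\notin I\cup\{e\}}p_{gx}\le\begin{cases}q_{ex},&|I|\text{ even},\\ p_{ex},&|I|\text{ odd}.\end{cases} \tag{9}$$

We also need, for $|Z|\ge2$,
$$m_e\prod_{y\in e\setminus Z}\max(p_{ey},q_{ey})\le\tau(Z). \tag{10}$$
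By (7), at most one key $y\in e$ has $p_{ey}>q_{ey}$. If there is none outside $Z$, the left side is $S(e,Z)<\tau(Z)$. Otherwise it equals $S(e,Z\cup y)\,p_{ey}$.

If $\tau=\tau_{\rm any}$ and $n_y$ is at most the second largest size in $Z$, use $\tau(Z\cup y)=\tau(Z)$ and $p_{ey}\le1$. In the remaining cases, let $x$ be a largest key of $Z$, and put $Z'=(Z\setminus x)\cup y$. Then
$$S(e,Z\cup y)\,p_{ey}=\frac{S(e,Z')\,S(e,\{x,y\})}{n_y}\le\tau(Z')\sqrt{n_x/n_y}=\tau(Z).$$
This proves (10).

**Step 4: counting branches.** A *branch* is a finite tree of junctions and distinct probes, paired as above, with exactly one unpaired half-edge, at its root. Suppose this half-edge has colour $ex$. Then the number of probes of $e$ plus the number of junctions of $x$ is odd. The branch has *type $p$* if the first number is odd, and *type $q$* if the second is odd.

We count branches using the Mecke formula [19]. In the form needed here, the expected sum over ordered tuples of distinct Poisson points equals the integral against the product of their intensities.

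Assume $\gamma\le8^{-\Delta}$, and fix the colour $ex$ and the label of the unpaired half-edge. We claim the following bounds on the expected number of branches:

| Root | Type $p$ | Type $q$ |
|---|---|---|
| Probe | $2^{-\Delta}p_{ex}$ | $2^{-\Delta}q_{ex}$ |
| Junction | $p_{ex}$ | $q_{ex}$ |

We use induction on a bound for the height, and then let this bound tend to infinity.

A probe root has intensity $\gamma m_e/n_x$. Its branch has type $p$ exactly when an even number of its children do. Each child contributes at most twice the corresponding $p$ or $q$. Summing over the children's types and using (8) gives at most $\gamma4^\Delta\le2^{-\Delta}$ times $p_{ex}$ or $q_{ex}$, as required.

A branch with a junction root has type $q$ exactly when an even number of its children do. Its children have probe roots. If there is a child, its factor $2^{-\Delta}$ pays for the sum over types, and (9) applies. If there is none, the unique branch has type $q$, and $q_{ex}=1$. This proves the claim.

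**Step 5: components that are trees.** Root such a component at a probe of $e_0$. Since it has an odd number of these probes, an even number of the root's children have type $p$. By Step 4 and (7), the expected number of such trees is at most
$$\gamma4^\Delta S(e_0,\emptyset)\le\gamma4^\Delta. \tag{11}$$

**Step 6: components with a cycle.** Repeatedly delete leaves. The remaining *core* has minimum degree at least two and contains $w\ge2$ probes.

Let core probe $i$ belong to table $e_i$, and let $Z_i$ be the keys of its core edges. Then $|Z_i|\ge2$, and a branch hangs from each of its other keys. For every $x\in Z_i$, another core probe has the same $x$-value. It is reached either directly or through a core junction.

We count choices of the core probes, the sets $Z_i$, and these disjoint branches. A branch at key $y$ contributes at most $4\max(p_{e_iy},q_{e_iy})$, whatever its label. By (10), the intensity of probe $i$ together with its branches is at most $\gamma4^\Delta\tau(Z_i)$. It remains to bound the probability that $w$ independent uniform probes have the required equal values.

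*Mark* the two largest keys of each $Z_i$ under $\tau_{\rm any}$, and all its keys under $\tau_{\rm sql}$. In both cases, $\tau(Z_i)$ is the product of $\sqrt{n_x}$ over the marked keys.

Suppose key $x$ has $a$ marked coordinates. Expose its unmarked coordinates first, and then its marked ones. A marked coordinate with a new value must be repeated by a later marked coordinate. So at least $a/2$ marked coordinates repeat an earlier value. This has probability at most
$$2^a\min(1,w/n_x)^{\lceil a/2\rceil}\le\big(2\sqrt{w/n_x}\big)^a.$$

Different keys are independent, and these factors $n_x^{-1/2}$ cancel $\prod_i\tau(Z_i)$. Put $\rho=2$ under $\tau_{\rm any}$ and $\rho=\Delta$ under $\tau_{\rm sql}$. There are at most $k2^\Delta$ choices of each $(e_i,Z_i)$. A core with $w$ probes therefore exists with probability at most
$$\frac1{w!}\big(k2^\Delta\cdot\gamma4^\Delta\cdot2^\Delta w^{\rho/2}\big)^w\le\big(3k16^\Delta\gamma\,w^{\rho/2-1}\big)^w. \tag{12}$$

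**Step 7: arbitrary estimators.** Here $\rho=2$. For a sufficiently small constant $\gamma$, the sum of (11) and of (12) over all $w$ is at most $0.1$. The observations under $\xi=0$ and $\xi=1$ therefore have total variation distance at most $0.1$.

Guess $\xi=0$ exactly when $\hat\mu\ge2^{-k-1}U$. The two error probabilities of this test sum to at least $0.9$. By (6), the two probabilities that $|\hat\mu-\mu|\ge2^{-k-1}U$ sum to at least $0.8$. Averaging over $\xi$ and $\sigma$ gives a database on which this probability is at least $0.4$. This proves Theorem 4.1(b).

**Step 8: estimators of degree $D$.** Here $\rho=\Delta$. Take $\gamma$ to be a sufficiently small constant times $D^{-\Delta/2}$. By (11) and (12), with probability at least $0.9$ there is no witness with at most $D$ probes.

Condition on such probe locations and on the randomness used to simulate the block samples. By Step 2, every term of a degree-$D$ estimator has the same expectation under both values of $\xi$. Hence so does the estimator.

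The conditioning is independent of $\sigma$, so the two expectations of $\mu$ still differ by at least $2^{1-k}U$. The two unconditional expected absolute errors therefore sum to at least $0.9\cdot2^{1-k}U$. Some database has expected absolute error at least $2^{-k-1}U$. This proves Theorem 4.2(b). ∎
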